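# A Short Proof of Grey-Box Consistency and Robustness for MDPs with Q-Value Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin, Ren and Wierman showed that, given untrusted Q-value advice in a Markov decision process (MDP), their projection pursuit policy is $(1+o(1))$-consistent and $(\mathsf{ROB}+o(1))$-robust, where $\mathsf{ROB}$ is the ratio guaranteed by a baseline policy. We give a short, self-contained proof of this theorem in its corrected form. The statistic that the policy monitors telescopes, so it directly caps the cost paid plus the cost remaining. Robustness follows by applying this cap at a single time step, and consistency follows from a coupling. The proof needs no auxiliary lemma, regret decomposition or martingale argument, and it removes one hypothesis of the theorem.

## 1 Introduction

A learning-augmented algorithm should be nearly optimal when its advice is correct (*consistency*) and should retain a worst-case guarantee when it is not (*robustness*) [2, 3]. Li, Lin, Ren and Wierman [1] study these goals along a single trajectory of a time-varying MDP. Their projection pursuit policy, PROP, projects the advised action onto a ball around the action of a trusted baseline. In the *grey-box* setting the advice includes Q-values, and the ball shrinks when observed costs contradict them. The main result of [1], Theorem 5.4, says that PROP then attains both goals asymptotically.

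All our references to [1] are to its revised arXiv version, which corrects the published procedure and proof following an observation of Anders Wikum. The revised proof treats the statistic monitored by PROP as a noisy estimate of accumulated regret. It bounds the estimation error, deduces a bound on the regret, and converts that into a bound on cost by optional stopping. This suggests a question:

*Can the **cost** of PROP be read directly from the statistic it monitors, without passing through **regret**?*

### 1.1 Contributions

We show that it can. Theorem 5.1 gives the full conclusion of [1, Theorem 5.4], for the same algorithm and under a subset of the hypotheses. Its proof, in Appendix A, starts from the Bellman equations. The table compares it with the proof in [1, Appendix D.2], the only earlier proof we know.

| Task | Proof in [1] | This proof |
|---|---|---|
| Interpret the statistic | Decompose it into advantages, advice errors and a martingale (Lemma 4) | Sum its definition |
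| Control the run before the switch to the baseline | Bound each advantage by the projection identity, then bound their sum in three cases | One chain of inequalities at one time step |
| Pass to expected cost | Optional stopping in the performance-difference identity | The bound is already a bound on cost |
| Treat exact advice | Induction, advantage bound and performance-difference identity | Induction and coupling |

The direct route also needs less. It drops a condition in [1] that ties the failure probability of the confidence boundary to the advice error. In addition, its robustness argument involves the noise of only one transition, whereas the earlier argument needs the accumulated noise to be small.

For completeness, Theorem 5.2 recovers the explicit finite-horizon factors from the appendix of [1], with one constant improved. That supplement is not used to prove the main theorem.

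### 1.2 Related Work

**Learning-Augmented Algorithms with Value Advice.** The model, the algorithm and the theorem are due to [1]. We also keep three elements of its proof: the switching time, the use of the baseline guarantee at that time, and the induction showing that exact advice is followed. Golowich and Moitra [4] study Q-value advice in tabular reinforcement learning. Coester, Tudose and Turoczy [5] analyze a greedy algorithm for metrical task systems by telescoping predicted costs-to-go.

**Cost Tracking with a Fallback Policy.** Wendl et al. [6] enforce a safety budget by monitoring the accumulated cost plus a pessimistic cost-to-go of a fallback policy. We read PROP as a monitor of the same kind. Here the cost-to-go is supplied by the untrusted advice, and the budget is set by its initial forecast.

**Classical Techniques.** The telescoping we use is the one behind potential-based reward shaping [7]. Bounding a stopped process by its threshold plus one increment is standard in sequential analysis; see [8]. For coupling two processes until they first differ, see [9].

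## 2 Problem Setting

Write $[T]=\{0,\dots,T-1\}$. States lie in a subset $\mathcal X$ of a normed space. Actions lie in a convex compact subset $\mathcal U$ of a normed space, and $\gamma$ is the diameter of $\mathcal U$. The initial state $x_0$ is fixed. At time $t\in[T]$ the agent chooses $u_t$, pays $c_t(x_t,u_t)$, and observes $x_{t+1}\sim P_t(\cdot\mid x_t,u_t)$. As in [1], all functions and action selections are taken to be measurable.

The cost paid before time $t$ is
$$
C_t:=\sum_{s<t}c_s(x_s,u_s).
$$
A policy $\pi$ has expected cost $J(\pi):=\mathbb E[C_T]$. Its *ratio of expectations* is $\mathsf{RoE}(\pi):=J(\pi)/J^\star$, where $J^\star:=\inf_\pi J(\pi)$.

**Assumption 1 (Bounded costs).** There are constants with $0<c_{\min}\le c_t(x,u)\le c_{\max}$ for all $t,x,u$. In particular, $J^\star\ge c_{\min}T$.

The optimal value functions satisfy $V_T^\star=0$ and the Bellman equations
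$$
Q_t^\star(x,u)=c_t(x,u)+\mathbb E_{x'\sim P_t(\cdot\mid x,u)}V_{t+1}^\star(x'),
\qquad V_t^\star(x)=\inf_{u\in\mathcal U}Q_t^\star(x,u).
\tag{1}
$$
We have $J^\star=V_0^\star(x_0)$. A policy that always plays a minimizer of $Q_t^\star(x_t,\cdot)$ is optimal, because its cost-to-go obeys the same backward recursion as $V^\star$.

For $1\le t\le T$, define the *transition noise* and its partial sums by
$$
\xi_t:=c_{t-1}(x_{t-1},u_{t-1})+V_t^\star(x_t)-Q_{t-1}^\star(x_{t-1},u_{t-1}),
\qquad M_t:=\sum_{s=1}^t\xi_s,
\tag{2}
$$
with $M_0=0$. By (1), $\xi_t$ equals $V_t^\star(x_t)$ minus its conditional mean, which is how [1] defines it. Hence $\xi_t\le c_{\max}T$ and $\xi_T=0$.

## 3 Consistency and Robustness in MDPs

### 3.1 The Baseline

Let $\overline\pi=(\overline\pi_t:t\in[T])$ be the trusted baseline. Write $J_t^{\overline\pi}(x)$ for its expected remaining cost from state $x$ at time $t$, with $J_T^{\overline\pi}=0$.

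**Assumption 2 (Restartable baseline).** There are $\mathsf{ROB}\ge1$ and $\rho\ge0$ such that $J_t^{\overline\pi}(x)\le\mathsf{ROB}\,V_t^\star(x)+\rho$ for all $0\le t\le T$ and all reachable $x$.

### 3.2 Q-Value Advice

The advice consists of functions $\widetilde Q_t:\mathcal X\times\mathcal U\to\mathbb R$ for $t\in[T]$.

**Assumption 3 (Admissible advice).** Each $\widetilde Q_t(x,\cdot)$ is $L_Q$-Lipschitz, where $L_Q>0$, and $\|\widetilde Q_t-Q_t^\star\|_\infty\le q$.

Put $\widetilde V_t(x):=\min_{u}\widetilde Q_t(x,u)$, so that $\|\widetilde V_t-V_t^\star\|_\infty\le q$ as well. The advised policy $\widetilde\pi$ plays a minimizer $\widetilde u_t$ of $\widetilde Q_t(x_t,\cdot)$. The advice is *exact* if $\widetilde Q_t=Q_t^\star$ for all $t$.

**Definition 1 (Consistency and Robustness).** Over a class of MDPs, a policy is *$k$-consistent* if its ratio of expectations is at most $k$ whenever the advice is exact. It is *$l$-robust* if the ratio is at most $l$ for all admissible advice.

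## 4 The Projection Pursuit Policy (PROP)

We recall PROP with the Grey-Box Procedure [1, Section 4.2]. Its parameters are a number $\beta>0$ and a deterministic boundary $0=b_0\le b_1\le\dots\le b_{T-1}=:b$. On observing $x_t$, it computes
$$
G_t:=\sum_{s=1}^t\Big(c_{s-1}(x_{s-1},u_{s-1})+\widetilde V_s(x_s)-\widetilde V_{s-1}(x_{s-1})\Big),
\qquad Z_t:=\max_{0\le s\le t}[G_s-b_s]^+,
\tag{3}
$$
and the budget
$$
R_t:=\Big[\|\widetilde u_t-\overline\pi_t(x_t)\|-\frac{\beta}{L_Q}Z_t\Big]^+ .
$$
Its action $u_t$ is the projection of $\widetilde u_t$ onto $\{u\in\mathcal U:\|u-\overline\pi_t(x_t)\|\le R_t\}$.

Set $\kappa:=L_Q\gamma/\beta$. If $Z_t=0$, this set contains $\widetilde u_t$. If $Z_t>\kappa$, then $R_t=0$. Therefore
$$
Z_t=0\ \Longrightarrow\ u_t=\widetilde u_t,
\qquad\qquad
Z_t>\kappa\ \Longrightarrow\ u_t=\overline\pi_t(x_t).
\tag{4}
$$
We use no other property of the projection.

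**Assumption 4 (Confidence boundary).** Under PROP, the event $\mathcal E:=\{|M_t|\le b_t\text{ for all }t\in[T]\}$ has probability at least $1-\alpha$.

## 5 Main Results

In asymptotic statements, $T\to\infty$ and all bounds hold uniformly over the class of MDPs. The constants $c_{\min},c_{\max},L_Q,\gamma$ are fixed, while $q,\rho,b,\alpha,\beta$ may depend on $T$.

**Theorem 5.1 (Grey-Box Consistency and Robustness).** *Under Assumptions 1–4, exact advice gives*
$$
J(\mathrm{PROP})\le J^\star+\alpha c_{\max}T,
\tag{5}
$$
*and all admissible advice gives*
$$
J(\mathrm{PROP})\le\mathsf{ROB}\Big(J^\star+\frac{L_Q\gamma}{\beta}+L_Q\gamma+2q+3b+\alpha c_{\max}T\Big)+\rho .
\tag{6}
$$
*Consequently, if $q,\rho,b=o(T)$ and $\alpha\to0$, then PROP is $(1+o(1))$-consistent and $(\mathsf{ROB}+o(1))$-robust for every fixed $\beta>0$, and more generally whenever $1/\beta=o(T)$. If the transitions are deterministic, PROP is $1$-consistent at every horizon.*

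Each hypothesis here is among the conditions of [1, Theorem 5.4], which are listed in Appendix D.2 there, so Theorem 5.1 implies that theorem. The proof in [1] also uses the condition $\alpha(L_Q\gamma+2q)\to0$, which we do not need. That condition excludes, for example, $\alpha=1/\log T$ with $q=\sqrt T$. Lipschitz costs and a Wasserstein-robust baseline are assumed in [1] too, but neither proof of this theorem uses them.

The next statement gives the finite-horizon factors of [1, Appendix D.2], with $2q$ in place of $4q$ in the definition of $K$.

**Theorem 5.2 (Finite-Horizon Factors).** *Let $\overline a:=L_Q\gamma+2q$ and $K:=L_Q\gamma/\beta+2b+L_Q\gamma+2q$. Under Assumptions 1–4, the consistency and robustness factors of PROP are at most*
$$
1+\frac{\alpha L_Q\gamma}{c_{\min}}
\qquad\text{and}\qquad
\mathsf{ROB}+\frac{\mathsf{ROB}\,(K+\alpha T\overline a)+\rho}{c_{\min}T},
$$
*respectively.*

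The two theorems are proved in Appendices A and B.

## 6 Concluding Remarks

Q-value advice includes a forecast of the total cost, and PROP abandons the advice once its running forecast exceeds the initial one by too much. This alone explains the theorem. The proof applies to every policy that satisfies (4), including one that switches abruptly from the advice to the baseline.

The proof also shows that robustness does not depend on a correctly calibrated boundary. Inequality (9) below holds without Assumption 4. So if $q,\rho,b,1/\beta=o(T)$, then $\mathbb E[\max_t\xi_t]=o(T)$ is enough for $(\mathsf{ROB}+o(1))$-robustness.

**Limitations and Future Work.** As in [1], robustness covers only advice with sublinear error, and the baseline guarantee must survive a restart. It would be useful to know how far these two conditions can be relaxed. We do not revisit the black-box results of [1].

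## Appendix A. Proof of Theorem 5.1

**Consistency Analysis.** Let the advice be exact, so that $\widetilde\pi$ is optimal. Suppose PROP has played the advised action at every time $s<t$. Then $Q_s^\star(x_s,u_s)=V_s^\star(x_s)$ at those times, so the summands in (2) and (3) coincide, and $G_s=M_s$ for all $s\le t$. On $\mathcal E$ this gives $Z_t=0$, and hence $u_t=\widetilde u_t$ by (4). By induction, PROP follows the advice throughout on $\mathcal E$.

Couple PROP with a run of $\widetilde\pi$ that shares its trajectory until their actions first differ. The two total costs agree on $\mathcal E$ and differ by at most $c_{\max}T$ elsewhere, which proves (5). If the transitions are deterministic, every $\xi_t$ vanishes, so $\mathcal E$ always occurs and $J(\mathrm{PROP})=J^\star$.

**Robustness Analysis.** The sum in (3) telescopes:
$$
G_t=C_t+\widetilde V_t(x_t)-\widetilde V_0(x_0).
\tag{7}
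$$
Let $\tau$ be the first $t\in[T]$ with $Z_t>\kappa$, or $T$ if there is none. Since $Z_0=0$, we have $\tau\ge1$. At time $t=\tau-1$ we have $Z_t\le\kappa$, and so $G_t\le\kappa+b$. Put $D:=\kappa+b+L_Q\gamma+2q$. On every trajectory,
$$
\begin{aligned}
C_\tau+V_\tau^\star(x_\tau)-\xi_\tau
&=C_t+Q_t^\star(x_t,u_t) &&\text{by (2)}\\
&\le C_t+\widetilde V_t(x_t)+L_Q\gamma+q &&\text{by Assumption 3}\\
&=G_t+\widetilde V_0(x_0)+L_Q\gamma+q &&\text{by (7)}\\
&\le J^\star+D &&\text{as }\widetilde V_0(x_0)\le J^\star+q .
\end{aligned}
\tag{8}
$$
Since $Z$ is nondecreasing, (4) shows that PROP plays the baseline from time $\tau$ onward. The event $\{\tau=s\}$ is determined by the history up to $x_s$. Conditioning on that history, and then using Assumption 2, $C_\tau\le\mathsf{ROB}\,C_\tau$ and (8), we obtain
$$
J(\mathrm{PROP})=\mathbb E\big[C_\tau+J_\tau^{\overline\pi}(x_\tau)\big]
\le\mathsf{ROB}\;\mathbb E\big[C_\tau+V_\tau^\star(x_\tau)\big]+\rho
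\le\mathsf{ROB}\big(J^\star+D+\mathbb E[\xi_\tau]\big)+\rho .
\tag{9}
$$
On $\mathcal E$ we have $\xi_\tau\le2b$, because $\xi_s=M_s-M_{s-1}$ and $\xi_T=0$. Elsewhere $\xi_\tau\le c_{\max}T$. Thus $\mathbb E[\xi_\tau]\le2b+\alpha c_{\max}T$, which proves (6).

Dividing (5) and (6) by $J^\star\ge c_{\min}T$ gives the asymptotic claims. This holds even if $\mathsf{ROB}$ depends on $T$: every policy has ratio at most $c_{\max}/c_{\min}$, so (6) is needed only when $\mathsf{ROB}$ is below that constant. ∎

## Appendix B. Proof of Theorem 5.2

To obtain these particular constants, we subtract the accumulated noise before taking expectations, as [1] does. Let
$$
A_t:=C_t+V_t^\star(x_t)-J^\star-M_t,\qquad 0\le t\le T .
$$
Then $A_0=0$. By (2) and Assumption 3,
$$
A_{t+1}-A_t=Q_t^\star(x_t,u_t)-V_t^\star(x_t)\le\overline a .
$$
Each $\xi_t$ is bounded and has mean zero given the history through $(x_{t-1},u_{t-1})$. That history determines the event $\{\tau\ge t\}$. Hence $\mathbb E[M_T]=0$ and $\mathbb E[M_\tau]=\sum_{t=1}^T\mathbb E[\xi_t\mathbf 1_{\{\tau\ge t\}}]=0$.

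**Consistency Analysis.** With exact advice, the increments of $A$ are at most $L_Q\gamma$. They vanish on $\mathcal E$, where PROP follows the advice. Therefore $J(\mathrm{PROP})-J^\star=\mathbb E[A_T]\le\alpha TL_Q\gamma$.

**Robustness Analysis.** By (8), $A_\tau\le D-M_{\tau-1}$, which is at most $D+b=K$ on $\mathcal E$. Elsewhere $A_\tau\le T\overline a$. The first inequality in (9) now gives
$$
J(\mathrm{PROP})\le\mathsf{ROB}\big(J^\star+\mathbb E[A_\tau]\big)+\rho
\le\mathsf{ROB}\big(J^\star+K+\alpha T\overline a\big)+\rho .
$$
Dividing both bounds by $J^\star\ge c_{\min}T$ completes the proof. ∎
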